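# Stirred Gibbs flows and the cost of transport from full conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a distribution on $\mathbb R^d$ that is accessible through its one-dimensional full conditionals. The Gibbs flow of Heng, Doucet and Pokern turns these conditionals into an invertible map with a tractable Jacobian, but dependence between coordinates biases the map. We remove this bias and determine what its removal costs. Each coordinate move is followed by a rotation of the conditional quantile, through an angle that is drawn once and then frozen. The error of the resulting bijection is controlled by the spectral gaps of the Gibbs samplers along a path to $\pi$. For well-conditioned log-concave targets, a suitable path gives total variation error $\epsilon$ with

$$O\Big(d\log\frac d\epsilon+\frac1{\epsilon^2}\Big(\sum_{i=1}^d\sqrt{b_i}\Big)^2\Big)$$

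full conditionals, where $b_i$ bounds the mutual information between the $i$th coordinate and all the others. A single importance weight then estimates the normalizing constant with relative error $O(\epsilon)$. We also prove that no injective map, however constructed or trained, can do better, up to logarithmic factors and the contribution of logarithmically many coordinates.

**Keywords:** Gibbs sampler; Mass transport; Mutual information; Normalizing constants; Query complexity.

## 1 Introduction

An invertible map that carries a simple distribution to a posterior solves two problems of Bayesian computation at once. It produces independent samples, and its Jacobian gives the marginal likelihood. Such maps are usually fitted within a parametric family [2, 8]. This requires a choice of family and the solution of an optimization problem that is rarely convex.

Heng, Doucet and Pokern [13] proposed an alternative that needs no fitting. Their Gibbs flow moves each coordinate so as to follow its full conditional along a curve from prior to posterior. It involves only one-dimensional integrals and has a cheap Jacobian determinant. It is exact for independent coordinates, but in general it has a bias that no refinement of the time grid removes. This leaves two questions. Can maps of this kind be made arbitrarily accurate? If so, how does their cost grow with the dependence between the coordinates?

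The closest complexity results concern normalizing constants. Annealed importance sampling (AIS) [16] and related methods have been analysed in [1, 10, 12]. For well-conditioned log-concave targets, Ge, Lee and Lu [10] show that $\widetilde O(d^{4/3}\epsilon^{-2})$ gradient evaluations suffice and that $d^{1-o(1)}\epsilon^{-2+o(1)}$ are necessary. These worst-case bounds do not distinguish weak dependence from strong dependence, and the algorithms do not return a transport map.

A second line of work writes Markov chain updates as measure-preserving bijections [15, 17, 18]. A bijection that preserves $\pi$ cannot reduce the total variation distance to $\pi$. Convergent approximations have therefore been obtained by averaging many pushforwards, on a space enlarged by auxiliary variables [21, 22].

We answer both questions. We first show that a single frozen sequence of quantile rotations, interleaved with Gibbs flow moves, is an accurate transport map on $\mathbb R^d$ itself. This requires no convexity. We then determine the cost of transport for well-conditioned log-concave targets. Beyond the cost of drawing one sample, the dimension matters only through the sum of the square roots of $d$ mutual informations. For mean-field models, $O(\log d+\epsilon^{-2})$ sweeps suffice. For sufficiently smooth Gaussian priors in function space, the coefficient of $\epsilon^{-2}$ in the number of single-coordinate updates does not depend on $d$ at all. The analytic ingredient is a dimension-free triangle inequality for the Kullback–Leibler divergence between log-concave distributions.

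Section 2 defines the cost of transport and states the main result. Section 3 introduces the stirred Gibbs flow, and Section 4 constructs a path along which it is nearly optimal. Section 5 treats three families of models. Proofs are collected in the Appendix.

## 2 Transport from full conditionals

### 2.1 Targets and their dependence

We identify distributions with their densities and write $x_{-i}$ for $x$ without its $i$th coordinate. Besides the total variation distance $\mathrm{TV}$ and the divergence $\mathrm{KL}$, we use

$$H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2,\qquad J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu).$$

Recall that $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$, so that $H^2\le J/2$.

Fix $\kappa>1$. Let $\mathcal C_n$ be the set of distributions on $\mathbb R^n$ proportional to $e^{-V}$, with $V\in C^2$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. These classes are closed under products, conditioning and normalized geometric means. They are also closed under marginalization. The lower Hessian bound is preserved by [5], and the marginal potential of a block $S$ has Hessian

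$$\mathbb E[\nabla_S^2V\mid X_S]-\mathrm{Cov}(\nabla_SV\mid X_S)\preceq\kappa\,\mathrm{Id}.$$

The random scan Gibbs sampler for a distribution $\eta$ on $\mathbb R^n$ has *spectral gap* at least $\rho\in(0,1]$ if, for $X\sim\eta$ and all centred $f\in L^2(\eta)$,

$$\frac1n\sum_{i=1}^n\mathbb E\big[\mathbb E(f(X)\mid X_{-i})^2\big]\le(1-\rho)\,\mathbb E f(X)^2. \tag{1}$$

Ascolani, Lavenant and Zanella [3] proved that, for $\eta\in\mathcal C_n$ and every distribution $p$, the marginals of $x_{-i}$ satisfy

$$\frac1n\sum_{i=1}^n\mathrm{KL}(p_{-i}\|\eta_{-i})\le\Big(1-\frac1{\kappa n}\Big)\mathrm{KL}(p\|\eta). \tag{2}$$

By convexity, one Gibbs step contracts $\mathrm{KL}(\cdot\|\eta)$ by the same factor. Linearizing (2) at $p=\eta$ gives (1) with $\rho=1/(\kappa n)$.

For $X\sim\pi$, we measure dependence by the mutual informations

$$I_i=I(X_i;X_{-i})=\mathrm{KL}(\pi\,\|\,\pi_i\otimes\pi_{-i}),\qquad i=1,\dots,d.$$

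They are easy to bound for a given model. If $\pi\in\mathcal C_d$, then (Appendix B)

$$I_i\le\frac12\sum_{j\ne i}\mathbb E\big[(\partial_{ij}V(X))^2\big]. \tag{3}$$

### 2.2 The cost of transport

A *query* specifies $i$ and $x_{-i}$, and returns the univariate density $\pi(\cdot\mid x_{-i})$. A *sweep* is $d$ queries. One sweep determines $\nabla V(x)$. One sweep also determines $V(x)-V(0)$, by changing the coordinates one at a time. We count only queries, and treat one-dimensional integration and inversion as exact. We normalize $V(0)=0$ and write $Z=\int e^{-V}$.

Let $\pi_0=\mathcal N(0,\mathrm{Id})$. A *transport scheme of cost $Q$* is a Borel measurable algorithm that takes a random seed and an input $u\in\mathbb R^d$, makes at most $Q$ adaptive queries, and returns $T(u)\in\mathbb R^d$. For every seed and every admissible target, $u\mapsto T(u)$ must be injective. The scheme has *error $\epsilon$* if, for every admissible target,

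$$\mathbb E_{\rm seed}\,\mathrm{TV}(T_\#\pi_0,\pi)\le\epsilon .$$

The expectation is outside the distance, so a typical individual map must be accurate. Queries that do not depend on $u$ count towards $Q$. The definition therefore covers training a map and then evaluating it once.

**Theorem 1.** *Let $b_1\ge\dots\ge b_d\ge0$ and $\Lambda_k=\sum_{i=k}^d\sqrt{b_i}$, with an empty sum equal to zero. Call $\pi$ admissible if it satisfies the following conditions:*

**A1.** *(curvature) $\pi\in\mathcal C_d$ and its mode is the origin;*

**A2.** *(dependence) $I_i\le b_i$ for $i=1,\dots,d$.*

*(i) For every $\epsilon\in(0,1/2)$ there is a transport scheme with error $\epsilon$ and cost*

$$Q\le C\Big(\kappa d\log\frac{\kappa d}\epsilon+\frac{\kappa^2\Lambda_1^2}{\epsilon^2}\Big),$$

*where $C$ is a universal constant. Its maps are bijections, and it also returns the density $q=T_\#\pi_0$ at $T(u)$. For $U\sim\pi_0$ and $Y=T(U)$, the weight $\hat Z=e^{-V(Y)}/q(Y)$ is unbiased and satisfies $\mathbb E|\hat Z/Z-1|\le2\epsilon$.*

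*(ii) There is $c_\kappa>0$, depending only on $\kappa$, with the following property. Let $b_1\le1$, $\epsilon\le c_\kappa$ and $k=\lceil2\log_2(d/\epsilon)\rceil$. Then every transport scheme with error $\epsilon$ has cost*

$$Q\ge c_\kappa\Big(d+\frac{\Lambda_k^2}{k^6\epsilon^2}\Big).$$

*The same bound holds for every estimator that satisfies $\mathbb E|\hat Z/Z-1|\le2\epsilon$ for all admissible targets.*

If $k\le d$ and $b_k>0$, then $\Lambda_1\le(1+k\sqrt{b_1/b_k})\Lambda_k$. For fixed $\kappa$, the two bounds therefore agree up to powers of $\log(d/\epsilon)$ whenever $b_1/b_k$ is polynomial in $k$. This includes all constant and all polynomially decaying profiles.

Since (3) always gives $I_i\le\kappa^2/2$, the worst-case cost under A1 is $\widetilde\Theta(d^2/\epsilon^2)$ in this range. By contrast, (2) shows that a sample costs only $O(d\log(d/\epsilon))$ queries. The second term in Theorem 1 is the price of injectivity, as the lower bound assumes neither smoothness nor access to a Jacobian.

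The upper bound takes the profile $(b_i)$ as an input. We do not claim that its dependence on $\kappa$ is optimal, and we give no bound on the Lipschitz constants of the maps.

## 3 A stirred Gibbs flow

### 3.1 Bias of the Gibbs flow

Let $F_t(\cdot\mid x_{-i})$ be the distribution function of the $i$th full conditional along a curve $(\pi_t)$. The velocity field of [13] has components $-\partial_tF_t(x_i\mid x_{-i})/\pi_t(x_i\mid x_{-i})$. When the other coordinates are held fixed, it keeps the conditional quantile of $x_i$ constant.

Weak dependence does not make this flow accurate. Take $\Omega=\mathrm{Id}+d^{-1}\mathbf 1\mathbf 1^\top$ and the curve $\mathcal N((1-t)\mathbf 1,\Omega^{-1})$. Then $\sum_iI_i\le1/2$ by (3). The Gibbs velocity is $-\frac{2d}{d+1}\mathbf 1$, whereas the mean moves with velocity $-\mathbf 1$. The terminal Kullback–Leibler error is thus $d\big(\frac{d-1}{d+1}\big)^2$, which grows linearly in $d$.

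### 3.2 Rotating the conditional quantiles

Let $\eta_0,\dots,\eta_M$ be positive continuous densities on $\mathbb R^d$ that are integrable along every coordinate line. Write $F_m$ for their conditional distribution functions. For $\xi\in(0,1)$, let $R_\xi(v)=v+\xi\bmod1$, with the convention $R_\xi(1-\xi)=\xi$. This is a measure-preserving bijection of $(0,1)$. Rotations of this kind were used to express Gibbs updates as bijections in [15, 17].

Fix integers $1\le n_1\le\dots\le n_M\le d$. Independently, draw $i_m$ uniformly from $\{1,\dots,n_m\}$ and $\xi_m$ uniformly from $(0,1)$. These variables are part of the seed and are shared by all inputs. The map $\Psi_m:x\mapsto x'$ changes only the coordinate $i=i_m$, to

$$x_i'=F_m^{-1}\Big(R_{\xi_m}\big(F_{m-1}(x_i\mid x_{-i})\big)\,\Big|\,x_{-i}\Big). \tag{4}$$

Without the rotation, this is an exact one-coordinate step of the Gibbs flow. We call the bijection $T=\Psi_M\circ\dots\circ\Psi_1$ the *stirred Gibbs flow*.

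On each coordinate line, (4) is a bijection that carries one conditional to the next. The densities $q_m=(\Psi_m\circ\dots\circ\Psi_1)_\#\eta_0$ therefore satisfy

$$q_m(x')=q_{m-1}(x)\,\frac{\eta_m(x_i'\mid x_{-i})}{\eta_{m-1}(x_i\mid x_{-i})}. \tag{5}$$

Averaged over the seed, (4) is a Gibbs update, and (5) yields a familiar sequential Monte Carlo weight [7]. For a fixed seed, the same weight is an exact density ratio on $\mathbb R^d$.

**Theorem 2.** *Suppose that the following conditions hold for each $m=1,\dots,M$:*

**A3.** *(inactive coordinates) under each of $\eta_0,\dots,\eta_m$, the last $d-n_m$ coordinates are independent of the first $n_m$, and their joint law is the same under all of these distributions;*

**A4.** *(spectral gap) the marginal of $\eta_{m-1}$ on the first $n_m$ coordinates satisfies (1) with $\rho=\rho_m$.*

*Then*

$$\mathbb E_{\rm seed}\,H^2(T_\#\eta_0,\eta_M)\le4\sum_{m=1}^M\frac{H^2(\eta_{m-1},\eta_m)}{\rho_m}. \tag{6}$$

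Assumption A3 is void when every $n_m$ equals $d$. The proof follows the expected square root of $q_m$. It is analogous to eigenpath traversal by phase randomization in quantum computation [4].

Consider the geometric path $\eta_m\propto\nu^{1-m/M}\mu^{m/M}$ with $J(\mu,\nu)<\infty$. Here $J(\eta_{m-1},\eta_m)=M^{-1}\int(\eta_m-\eta_{m-1})\log(\mu/\nu)$. These terms telescope, so

$$\sum_{m=1}^MH^2(\eta_{m-1},\eta_m)\le\frac{J(\mu,\nu)}{2M}. \tag{7}$$

A uniform gap $\rho$ thus gives mean squared Hellinger error at most $2J(\mu,\nu)/(\rho M)$. The gap is needed only to obtain a rate.

**Proposition 1.** *Let $\nu,\mu$ be densities as above, with $J(\mu,\nu)<\infty$. Run the stirred Gibbs flow along the geometric path with $M$ steps and all coordinates active, repeating each density $r$ further times. Then*

$$\limsup_{r\to\infty}\ \mathbb E_{\rm seed}\,H^2(T_\#\nu,\mu)\le \frac{J(\mu,\nu)}{2M}.$$

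In particular, the bias can be made arbitrarily small for multimodal targets. The discontinuities created by the rotations can also be removed.

**Proposition 2.** *Let $d\ge2$ and $\eta_0,\dots,\eta_M\in\mathcal C_d$. For every seed, there are $C^1$-diffeomorphisms of $\mathbb R^d$ that agree with $T$ outside sets of arbitrarily small $\eta_0$-probability. Each of their steps, together with its Jacobian determinant, uses one conditional of $\eta_{m-1}$ and one of $\eta_m$.*

## 4 Anchored Gibbs flow samplers

### 4.1 A path that only creates dependence

The geometric path from a prior can have $J$ of order $d$ even when the posterior is a product. To avoid paying for changes in the marginals, we start from a product of the target's own conditionals. We then introduce the dependence in stages.

Let $\ell=\lceil\log_2d\rceil$ and $d_j=\min(2^j,d)$. Put $G_0=\{1\}$ and $G_j=\{d_{j-1}+1,\dots,d_j\}$ for $j=1,\dots,\ell$. Given an *anchor* $x^*\in\mathbb R^d$, define

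$$\pi^{(j)}(x)=\pi(x_{1:d_j}\mid x^*_{d_j+1:d})\prod_{i>d_j}\pi(x_i\mid x^*_{-i}),\qquad j=0,\dots,\ell. \tag{8}$$

Then $\pi^{(0)}$ is a product and $\pi^{(\ell)}=\pi$. Freezing blocks at a reference point recalls Chib's reduced Gibbs runs [6]. Here the reference point is itself a draw from $\pi$.

Mutual information compares each of $\pi^{(j-1)}$ and $\pi^{(j)}$ with a third distribution, built from intractable marginals. To use (7), we must compare them with each other. This is not possible for general distributions, but it is possible within $\mathcal C_n$.

**Proposition 3.** *For every $n$ and all $\mu,\nu,\zeta\in\mathcal C_n$,*

$$\sqrt{\mathrm{KL}(\mu\|\nu)}\le(1+\sqrt\kappa)\Big(\sqrt{\mathrm{KL}(\mu\|\zeta)}+\sqrt{\mathrm{KL}(\nu\|\zeta)}\Big).$$

Taking $\zeta=\mu$ shows that the two directions of the divergence are comparable, uniformly in the dimension. The order $\sqrt\kappa$ is sharp, as $\mu=\zeta=\mathcal N(0,1)$ and $\nu=\mathcal N(a,1/\kappa)$ show for large $a$. Related inequalities for Gaussian distributions appear in [23].

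**Proposition 4.** *If $\pi\in\mathcal C_d$ and $x^*\sim\pi$, then for $j=1,\dots,\ell$,*

$$\mathbb E\,J(\pi^{(j-1)},\pi^{(j)})\le48\kappa\sum_{i\in G_j}I_i .$$

### 4.2 Allocation of the updates

We join $\pi^{(j-1)}$ to $\pi^{(j)}$ by a geometric path with $M_j$ steps, updating only the first $d_j$ coordinates. The concatenated path satisfies A3. During stage $j$, it satisfies A4 with $\rho_m=1/(\kappa d_j)$. For an exact anchor $x^*\sim\pi$, Theorem 2, (7) and Proposition 4 give

$$\mathbb E\,H^2(T_\#\pi^{(0)},\pi)\le96\kappa^2\sum_{j=1}^{\ell}\frac{d_j}{M_j}\sum_{i\in G_j}I_i. \tag{9}$$

We balance the terms of (9) as in multilevel Monte Carlo [11]. The result is the scheme of Theorem 1(i).

> **Algorithm 1. Anchored stirred Gibbs flow**
>
> **Input:** $\kappa$, the profile $(b_i)$, the accuracy $\epsilon$, and $u\in\mathbb R^d$.
>
> Preparation, which does not depend on $u$:
>
> (a) Run $\lceil\kappa d\log(\kappa d/\epsilon^2)\rceil$ random scan Gibbs steps from $\mathcal N(0,\kappa^{-1}\mathrm{Id})$, and call the result $x^*$.
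>
> (b) For $j=1,\dots,\ell$, set $w_j=(d_j\sum_{i\in G_j}b_i)^{1/2}$ and $M_j=1+\lfloor1152\,\kappa^2\Lambda_1w_j/\epsilon^2\rfloor$. Draw all indices and angles.
>
> Evaluation:
>
> (c) For each $i$, let $x_i$ be the image of $u_i$ under the increasing map from $\mathcal N(0,1)$ to $\pi(\cdot\mid x^*_{-i})$. Set $q=\pi^{(0)}(x)$.
>
> (d) For $j=1,\dots,\ell$, apply the $M_j$ moves (4) of stage $j$, updating $q$ by (5).
>
> **Output:** the point $x$ and its density $q$.

Suppose that only a bound $\sum_iI_i\le s$ is known, with $s>0$. One may then order the coordinates arbitrarily and take $M_j=\lceil384\kappa^2d_js/\epsilon^2\rceil$ in (9). This gives error $\epsilon$ in $O(\kappa\log(\kappa d/\epsilon)+\kappa^2s/\epsilon^2)$ sweeps.

Given the anchor, the construction commutes with increasing diffeomorphisms of the individual coordinates. These also leave $H$ and the $I_i$ unchanged. Hence (9) holds for every such image of a member of $\mathcal C_d$, including images with multimodal or heavy-tailed marginals. The algorithm does not need to know the transformation.

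## 5 Applications

In each example, $L\ge1$ is fixed and the mode is translated to the origin. Implied constants depend only on $L$.

### 5.1 Pairwise models on graphs

For a graph with edge set $E$ and maximum degree $\Delta$, let

$$V(x)=\sum_iU_i(x_i)+\frac1\Delta\sum_{\{i,j\}\in E}W_{ij}(x_i-x_j),\qquad1\le U_i''\le L,\quad0\le W_{ij}''\le L.$$

We may take $\kappa=3L$ and, by (3), $b_i=L^2/(2\Delta)$. The transport map and the normalizing constant cost

$$O\Big(\log\frac d\epsilon+\frac d{\Delta\epsilon^2}\Big)$$

sweeps. When $\Delta$ is of order $d$, the dimension affects only the burn-in of the anchor. The interactions need not be identical or of low rank.

### 5.2 Variance component models

Consider $K$ group effects $\theta_i\mid\mu\sim\mathcal N(\mu,1)$, with a flat prior on $\mu$ and negative log-likelihoods $U_i(\theta_i)$ satisfying $1\le U_i''\le L$. This is a known-variance version of the model in [13, Section 5.2], with likelihoods that need not be Gaussian.

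In the coordinates $(\sqrt K\mu,\theta)$, the Hessian lies between $\frac13\mathrm{Id}$ and $(L+2)\mathrm{Id}$. Its nonzero off-diagonal entries equal $-K^{-1/2}$. After a fixed dilation, (3) gives $b_1=O(1)$ and $b_i=O(1/K)$ for $i>1$. Thus $\Lambda_1^2=O(K)$, and $O(\log K+\epsilon^{-2})$ sweeps suffice.

### 5.3 Gaussian priors in function space

Write a Gaussian prior in whitened Karhunen–Loève coordinates, with standard deviations $1\ge\sigma_1\ge\sigma_2\ge\cdots$. A log-concave likelihood with bounded curvature gives

$$V(x)=\tfrac12|x|^2+\Phi(\sigma_1x_1,\dots,\sigma_dx_d),\qquad0\preceq\nabla^2\Phi\preceq L\,\mathrm{Id}.$$

Here $\kappa=1+L$ and $b_i=L^2\sigma_i^2/2$. The number of queries is

$$O\Big(d\log\frac d\epsilon+\frac1{\epsilon^2}\Big(\sum_{i\le d}\sigma_i\Big)^2\Big).$$

If $\sum_i\sigma_i<\infty$, the second term is bounded uniformly in the truncation level $d$.

## Appendix

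### A Error of the stirred Gibbs flow

*Proof of Theorem 2.* Norms and inner products are taken in $L^2$ of Lebesgue measure. Put

$$\psi_m=\sqrt{\eta_m},\qquad h_m=\|\psi_m-\psi_{m-1}\|,\qquad\phi_m=\mathbb E_{\rm seed}\sqrt{q_m}.$$

Decompose $\phi_m=\alpha_m\psi_m+e_m$ with $e_m\perp\psi_m$, and let $\beta_m=\|e_m\|$. Then $\alpha_m\in[0,1]$, $\alpha_0=1$ and $\beta_0=0$. The left side of (6) equals $2(1-\alpha_M)$.

Define isometries $B_{m,i}:L^2(\mathbb R^{d-1})\to L^2(\mathbb R^d)$ by

$$(B_{m,i}g)(x)=g(x_{-i})\sqrt{\eta_m(x_i\mid x_{-i})}.$$

Fix $x'$ and $i_m=i$. Since $\xi_m$ is uniform, the $i$th coordinate of $\Psi_m^{-1}(x')$ has law $\eta_{m-1}(\cdot\mid x'_{-i})$. Averaging the square root of (5) over $\xi_m$ therefore gives

$$\sqrt{\eta_m(x_i'\mid x'_{-i})}\int\sqrt{q_{m-1}(y,x'_{-i})\,\eta_{m-1}(y\mid x'_{-i})}\,dy .$$

The pair $(i_m,\xi_m)$ is independent of $q_{m-1}$, so

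$$\phi_m=K_m\phi_{m-1},\qquad K_m=\frac1{n_m}\sum_{i\le n_m}B_{m,i}B_{m-1,i}^*.$$

Let $\psi_{m,i}$ be the square root of the marginal density of $x_{-i}$ under $\eta_m$. Then $\psi_m=B_{m,i}\psi_{m,i}$. Marginalization contracts the Hellinger distance, so $\|\psi_{m,i}-\psi_{m-1,i}\|\le h_m$. It follows that

$$\|K_m\psi_{m-1}-\psi_m\|\le h_m,\qquad\|K_m^*\psi_m-\psi_{m-1}\|\le h_m,\qquad\langle\psi_m,K_m\psi_{m-1}\rangle\ge1-\frac{h_m^2}2. \tag{10}$$

By A3, the first $m-1$ moves neither change nor depend on the last $d-n_m$ coordinates. Hence $f=e_{m-1}/\psi_{m-1}$ is a function of the first $n_m$ coordinates. It is centred under $\eta_{m-1}$. Convexity of the squared norm and A4 give

$$\|K_me_{m-1}\|^2\le\frac1{n_m}\sum_{i\le n_m}\|B_{m-1,i}^*e_{m-1}\|^2=\frac1{n_m}\sum_{i\le n_m}\mathbb E_{\eta_{m-1}}\big[\mathbb E(f\mid X_{-i})^2\big]\le(1-\rho_m)\beta_{m-1}^2. \tag{11}$$

Set $\theta_m=1-\sqrt{1-\rho_m}$. Because $e_{m-1}\perp\psi_{m-1}$, we obtain from (10) and (11) that

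$$\begin{aligned}\alpha_m&=\alpha_{m-1}\langle\psi_m,K_m\psi_{m-1}\rangle+\langle K_m^*\psi_m-\psi_{m-1},e_{m-1}\rangle\ \ge\ \alpha_{m-1}-\tfrac12h_m^2-h_m\beta_{m-1},\\ \beta_m&\le\|\phi_m-\alpha_{m-1}\psi_m\|\ \le\ h_m+(1-\theta_m)\beta_{m-1}.\end{aligned}$$

By convexity, the second inequality implies $\beta_m^2\le(1-\theta_m)\beta_{m-1}^2+h_m^2/\theta_m$. Summing over $m$ gives $\sum_m\theta_m\beta_{m-1}^2\le\sum_mh_m^2/\theta_m$. The Cauchy–Schwarz inequality then yields $\sum_mh_m\beta_{m-1}\le\sum_mh_m^2/\theta_m$. Finally,

$$\frac1{\theta_m}=\frac{1+\sqrt{1-\rho_m}}{\rho_m}\le\frac2{\rho_m}-\frac12 .$$

Summing the inequalities for $\alpha_m$ now gives $1-\alpha_M\le2\sum_mh_m^2/\rho_m$. ∎

*Proof of Proposition 1.* When a density $\eta$ is repeated, the operator $K$ above is an average of orthogonal projections. Its powers converge strongly to the projection onto the intersection of their ranges. Since $\eta$ is positive, this intersection consists of the multiples of $\sqrt\eta$. As $r\to\infty$, the terminal coefficient $\alpha$ therefore converges to

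$$\prod_{m=1}^M\langle\psi_m,K_m\psi_{m-1}\rangle\ge1-\frac12\sum_{m=1}^Mh_m^2,$$

where $m$ runs over the steps that change the density. Now apply (7). ∎

*Proof of Proposition 2.* The map $x\mapsto(F_m(x_i\mid x_{-i}),x_{-i})$ is a $C^1$-diffeomorphism onto $(0,1)\times\mathbb R^{d-1}$. Only the rotation needs to be changed. Write $v$ for the quantile and $y$ for any other coordinate. For $\delta>0$, consider the possibly empty intervals

$$D_0=[\delta,1-\xi-\delta],\qquad D_1=[1-\xi+\delta,1-\delta].$$

Choose the following smooth functions:

- $g$ and $\tilde g$, equal to $a$ on $D_a$ and on $R_\xi(D_a)$ respectively, for $a=0,1$;
- increasing diffeomorphisms $r_0,r_1$ of $(0,1)$, with $r_a=R_\xi$ on $D_a$;
- $\omega:\mathbb R\to[0,1]$, equal to $0$ for $y\le1/\delta$ and to $1$ for $y\ge2/\delta$.

Replace the rotation by the three successive substitutions

$$y\leftarrow y+3g(v)/\delta,\qquad v\leftarrow(1-\omega(y))r_0(v)+\omega(y)r_1(v),\qquad y\leftarrow y-3\tilde g(v)/\delta .$$

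Each is a diffeomorphism of $(0,1)\times\mathbb R$ with an explicit Jacobian determinant. Their composition equals $(R_\xi(v),y)$ whenever $v\in D_0\cup D_1$ and $|y|\le1/\delta$. For $\eta_0$-almost every input, the original trajectory meets these conditions at all $M$ steps once $\delta$ is small enough. Dominated convergence completes the proof. ∎

### B Length of the anchored path

*Proof of Proposition 3.* For $s\ge0$, let $m_s^\mu(y)$ be the mean of the distribution proportional to $\mu(x)\exp(\langle y,x\rangle-s|x|^2/2)$. Let $Y_s=sX+W_s$, where $X\sim\mu$ and $W$ is an independent Brownian motion. For a time-dependent vector field $f$, write

$$\|f\|_\mu^2=\int_0^\infty\mathbb E|f_s(Y_s)|^2\,ds .$$

Verdú's mismatched estimation formula [20] states that

$$2\,\mathrm{KL}(\mu\|\nu)=\|m^\mu-m^\nu\|_\mu^2. \tag{12}$$

In our setting it also follows from Girsanov's theorem. Indeed, $Y$ is a diffusion with drift $m_s^\mu$, and its path determines $X=\lim_{s\to\infty}Y_s/s$.

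The Jacobian of $m_s^\mu$ is the covariance matrix of the tilted distribution. By the Cramér–Rao and Brascamp–Lieb inequalities, it lies between $(s+\kappa)^{-1}\mathrm{Id}$ and $(s+1)^{-1}\mathrm{Id}$. The same holds for $\nu$ and $\zeta$. Hence $m_s^\nu-m_s^\zeta$ is Lipschitz with constant

$$L_s=\frac{\kappa-1}{(s+1)(s+\kappa)},\qquad\text{and}\qquad\int_0^\infty s^2L_s^2\,ds\le\int_0^\infty\frac{\kappa^2\,ds}{(s+\kappa)^2}=\kappa .$$

Couple $X\sim\mu$ and $X'\sim\nu$ optimally for the Wasserstein distance $\mathcal W_2$, and use the same Brownian motion for both. The two observations at time $s$ differ by $s(X-X')$. Minkowski's inequality gives

$$\|m^\nu-m^\zeta\|_\mu\le\|m^\nu-m^\zeta\|_\nu+\sqrt\kappa\,\mathcal W_2(\mu,\nu).$$

Combining this with (12) and the triangle inequality for $\|\cdot\|_\mu$, we get

$$\sqrt{2\,\mathrm{KL}(\mu\|\nu)}\le\sqrt{2\,\mathrm{KL}(\mu\|\zeta)}+\sqrt{2\,\mathrm{KL}(\nu\|\zeta)}+\sqrt\kappa\,\mathcal W_2(\mu,\nu).$$

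Since $\zeta$ is $1$-strongly log-concave, it satisfies Talagrand's inequality $\mathcal W_2(\cdot,\zeta)^2\le2\,\mathrm{KL}(\cdot\|\zeta)$ [19]. Apply it to both terms of the bound $\mathcal W_2(\mu,\nu)\le\mathcal W_2(\mu,\zeta)+\mathcal W_2(\nu,\zeta)$. ∎

*Proof of Proposition 4.* Write $S=\{1,\dots,d_{j-1}\}$, $G=G_j$ and $R=\{d_j+1,\dots,d\}$. The common factor on $R$ does not contribute to $J$. On $S\cup G$, consider

$$\mu=\pi(x_S,x_G\mid x_R^*),\qquad\nu=\pi(x_S\mid x_G^*,x_R^*)\prod_{i\in G}\pi(x_i\mid x^*_{-i}),\qquad\zeta=\pi(x_S\mid x_R^*)\prod_{i\in G}\pi(x_i\mid x_R^*).$$

All three belong to $\mathcal C_{d_j}$. Applying Proposition 3 in both directions gives

$$J(\mu,\nu)\le16\kappa\,\{\mathrm{KL}(\mu\|\zeta)+\mathrm{KL}(\nu\|\zeta)\}.$$

For $x^*\sim\pi$, the chain rule gives

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mu\|\zeta)&=\sum_{i\in G}I(X_i;X_{1:i-1}\mid X_R),\\ \mathbb E\,\mathrm{KL}(\nu\|\zeta)&=I(X_G;X_S\mid X_R)+\sum_{i\in G}I(X_i;X_{(S\cup G)\setminus\{i\}}\mid X_R),\\ I(X_G;X_S\mid X_R)&=\sum_{i\in G}I(X_i;X_S\mid X_R,X_{G\cap\{1,\dots,i-1\}}).\end{aligned}$$

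Every summand has the form $I(X_i;X_A\mid X_B)$, with $A,B$ disjoint and not containing $i$. Such a term is at most $I(X_i;X_{A\cup B})\le I_i$. The two expected divergences therefore sum to at most $3\sum_{i\in G}I_i$. ∎

*Proof of (3).* The argument is similar to the mean-field estimates of [14]. The marginal $\pi_i$ is $1$-strongly log-concave, and $-(\log\pi_i)'(x_i)=\mathbb E[\partial_iV\mid X_i=x_i]$. Its logarithmic Sobolev inequality gives

$$I_i=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid X_{-i})\,\|\,\pi_i\big)\le\tfrac12\,\mathbb E\,\mathrm{Var}(\partial_iV\mid X_i).$$

Now apply the Poincaré inequality, with constant $1$, to $\partial_iV$ under $\pi(x_{-i}\mid x_i)$. ∎

### C The upper bound

*Proof of Theorem 1(i).* For $1\le j\le\ell$ we have $d_j\le2d_{j-1}$, $|G_j|\le d_{j-1}$ and $|G_{j-1}|\ge d_{j-1}/2$. Since $(b_i)$ is nonincreasing,

$$w_j\le\sqrt2\,d_{j-1}\sqrt{b_{d_{j-1}}}\le3\sum_{i\in G_{j-1}}\sqrt{b_i},\qquad\text{so}\qquad\sum_jw_j\le3\Lambda_1 .$$

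With an exact anchor, (9) is at most $96\kappa^2\sum_jw_j^2/M_j\le\epsilon^2/4$. The expected total variation error is then at most $\epsilon/2$.

By A1, the density of $\mathcal N(0,\kappa^{-1}\mathrm{Id})$ is at most $\kappa^{d/2}\pi$. Its divergence from $\pi$ is therefore at most $(d/2)\log\kappa$. By (2), step (a) reduces this to at most $\epsilon^2/2$. Pinsker's inequality shows that the law of the anchor is within $\epsilon/2$ of $\pi$ in total variation. The conditional error given the anchor lies in $[0,1]$, so the total error is at most $\epsilon$.

Step (c) uses $d$ queries. Each move in stage $j$ needs one conditional of $\pi^{(j-1)}$ and one of $\pi^{(j)}$. By (8), both are full conditionals of $\pi$. Since $\sum_jM_j\le\ell+3456\,\kappa^2\Lambda_1^2/\epsilon^2$, the cost bound follows.

One further sweep gives $V(Y)$. Since $q$ is positive, for every seed we have $\mathbb E[\hat Z\mid\text{seed}]=Z$ and

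$$\mathbb E\big[|\hat Z/Z-1|\ \big|\ \text{seed}\big]=\int|\pi-q|=2\,\mathrm{TV}(q,\pi).\qquad∎$$

### D The lower bound

We prove Theorem 1(ii). As in [10], we hide independent signs in cells of low-dimensional blocks. We use orthants as cells, so that a coordinate line meets at most two of them, and we adapt their number to the profile. The last step passes from estimation to injective transport without using derivatives. Throughout, we assume $\epsilon\le1/10$.

**Step 1: a linear number of queries is necessary.** Let $p^0=\mathcal N(0,\mathrm{Id})$, and let $p^i$ be obtained from it by changing the $i$th variance to $1/\kappa$. All these targets are admissible.

Under $p^0$, some coordinate $i$ is queried with probability at most $Q/d$. The runs on $p^0$ and $p^i$ coincide until this happens, so their output laws are within $Q/d$ in total variation. For a transport scheme, this gives $Q/d\ge\mathrm{TV}(p^0,p^i)-2\epsilon$. For an estimator, the two normalizing constants differ by a factor $\sqrt\kappa$, and Markov's inequality gives $Q/d\ge1-O_\kappa(\epsilon)$. In both cases, for sufficiently small $\epsilon$,

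$$Q\ge c_\kappa'd . \tag{13}$$

**Step 2: a family of targets.** We may assume $k\le d$ and $\Lambda_k>0$, since otherwise (13) suffices. For $r=1,\dots,\lfloor d/k\rfloor$, let $x^{(r)}$ be the block of coordinates $(r-1)k+1,\dots,rk$. For a small constant $c_0\le1/4$ depending only on $\kappa$, put

$$a_r=\frac{c_0\sqrt{b_{rk}}}{k^2},\qquad\Sigma=\sum_ra_r,\qquad\tau=\frac{10^6\epsilon^2}\Sigma .$$

Monotonicity of $(b_i)$ and $b_1\le1$ give $c_0k^{-3}\Lambda_k\le\Sigma\le d$. In view of (13), it suffices to prove that $Q$ is at least a constant multiple of $\Sigma/\tau$. This follows from (13) unless

$$\Sigma/\tau\ge128\,d, \tag{14}$$

which we now assume.

Retain only the blocks with $a_r\ge\tau$. Their amplitudes sum to at least $\Sigma-d\tau\ge\Sigma/2$. For these blocks, set $k_r=\lfloor\log_2(a_r/\tau)\rfloor$. Since $a_r/\tau\le d^2/\epsilon^2$, we have $k_r\le k$. Moreover,

$$N:=\sum_r2^{k_r}\ge\frac\Sigma{4\tau}\ge32 .$$

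Fix a smooth function $\vartheta$ that equals $0$ on $[0,1/2]$ and $\pi/2$ on $[1,\infty)$. Define $\chi(s)=\sin^2\vartheta(k|s|)$ and $g(y)=\prod_{l=1}^k\chi(y_l)$. With $C$ denoting universal constants, we have $|\chi''|\le Ck^2$ and $(\chi')^2\le Ck^2(1-\chi)$. Writing $\chi_l=\chi(y_l)$, we obtain

$$|\nabla g|^2\le Ck^2\sum_l(1-\chi_l)\prod_{m\ne l}\chi_m\le Ck^2,$$

$$\sum_{l\ne l'}(\partial_{ll'}g)^2\le Ck^4\sum_{l\ne l'}(1-\chi_l)(1-\chi_{l'})\prod_{m\ne l,l'}\chi_m\le2Ck^4 .$$

The sums on the right are, respectively, the probability of exactly one failure and twice the probability of exactly two failures in independent trials. It follows that $\|\nabla^2g\|\le Ck^2$. A union bound shows that the standard Gaussian mean $\bar g$ of $g$ is at least $1-\sqrt{2/\pi}\ge1/5$.

Let $c_r(x)\in\{\pm\}^{k_r}$ be the sign pattern of the first $k_r$ coordinates of $x^{(r)}$. For $\sigma=(\sigma_{r,c})\in\{\pm1\}^N$, define

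$$\gamma_\sigma(x)=\pi_0(x)\prod_r\big(1+a_r\,\sigma_{r,c_r(x)}\,g(x^{(r)})\big),\qquad Z_\sigma=\int\gamma_\sigma=\prod_r\Big(1+a_r\bar g\,2^{-k_r}\sum_c\sigma_{r,c}\Big).$$

Let $\pi_\sigma=\gamma_\sigma/Z_\sigma$. Because $g$ vanishes near the coordinate hyperplanes, $\gamma_\sigma$ is smooth and equals $\pi_0$ near the origin. The Hessian of $-\log\gamma_\sigma$ is block diagonal and lies within $Cc_0$ of the identity.

For small $c_0$, a fixed dilation therefore makes every $\pi_\sigma$ satisfy A1. The dilation does not affect query counts, mutual informations or total variation distances. The constant $Z$ of the dilated target is a known multiple of $Z_\sigma$. We suppress the dilation from now on.

The density of block $r$ relative to the standard Gaussian differs from $1$ by at most $4a_r$. For a coordinate $i$ in this block, $I_i$ is at most the divergence of the block from that Gaussian. Bounding this by the chi-squared divergence gives $I_i\le16a_r^2\le b_{rk}\le b_i$. All other coordinates have $I_i=0$. Thus A2 holds.

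Every query to $\pi_\sigma$ can be answered by reading at most two signs. The value of $\gamma_\sigma$ at a point is determined by at most $d$ signs.

**Step 3: estimating $Z_\sigma$ requires half of the signs.** Draw $\sigma$ uniformly, and consider an estimator that adaptively reads at most $N/2$ signs. Condition on its random input and on what it has read. The remaining $n\ge N/2\ge16$ signs are independent and uniform.

Changing one sign from $-1$ to $+1$ increases one factor of $Z_\sigma$ by $2a_r\bar g2^{-k_r}\ge2\tau/5$. Each factor is at most $3/2$, so $\log Z_\sigma$ increases by at least $\tau/4$.

Consider the completions of $\sigma$ for which $\log Z_\sigma$ lies in a given interval of length $\tau\sqrt n/16$. In the coordinatewise order, any chain of such completions has at most $\sqrt n/4+1\le\sqrt n/2$ elements. By Erdős's theorem [9], a subset of $\{\pm1\}^n$ whose chains have at most $m$ elements has size at most

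$$m\binom n{\lfloor n/2\rfloor}\le \frac{m\,2^n}{\sqrt n}.$$

The interval therefore has conditional probability at most $1/2$. Its length satisfies

$$\frac{\tau\sqrt n}{16}\ge\frac{\sqrt{\tau\Sigma}}{16\sqrt8}\ge20\epsilon .$$

With probability at least $1/2$, we thus have $\hat Z/Z_\sigma\notin[e^{-10\epsilon},e^{10\epsilon}]$. Since $1-e^{-10\epsilon}\ge5\epsilon$,

$$\mathbb E|\hat Z/Z_\sigma-1|\ge\tfrac52\epsilon. \tag{15}$$

An estimator with mean relative error at most $2\epsilon$ must therefore have $2Q>N/2$. This proves the assertion about estimators.

**Step 4: an injective map yields an estimator.** Fix the seed of a transport scheme. Run it on $u$, answering its queries by reading signs. Then read the signs that determine $\gamma_\sigma$ at the output. Call the partial assignment of signs that has been read the *record* of the run. It contains at most $2Q+d$ signs.

For a partial assignment $p$ and a full assignment $\sigma$ extending it, let $A_p$ be the set of inputs whose record is $p$. A run depends only on the signs that it reads. Hence $A_p$ and the restriction of $T$ to $A_p$ are the same for every $\sigma$ extending $p$. The same is true of the image $E_p=T(A_p)$ and of the restriction of $\gamma_\sigma$ to $E_p$. The set $E_p$ is Borel, being the image of a Borel set under an injective Borel map. Consequently, whenever $\pi_0(A_p)>0$, the quantity

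$$\hat Z(p)=\frac1{\pi_0(A_p)}\int_{E_p}\gamma_\sigma$$

is a function of $p$ alone.

Now fix $\sigma$. The sets $A_p$, for $p$ consistent with $\sigma$, partition $\mathbb R^d$. By injectivity, their images are disjoint and $(T_\#\pi_0)(E_p)=\pi_0(A_p)$. If $P$ is the record of an input $U\sim\pi_0$, then

$$\mathbb E\big|\hat Z(P)/Z_\sigma-1\big|\le\sum_p\big|\pi_\sigma(E_p)-(T_\#\pi_0)(E_p)\big|\le2\,\mathrm{TV}(T_\#\pi_0,\pi_\sigma).$$

Suppose that $2Q+d\le N/2$. By (15), for every seed the total variation error averaged over $\sigma$ is at least $5\epsilon/4$. Averaging over the seed contradicts the assumption that the scheme has error $\epsilon$.

Hence $2Q+d>N/2\ge\Sigma/(8\tau)$. Using (14), we conclude that

$$Q\ge\frac\Sigma{32\tau}\ge\frac{c_0^2}{32\cdot10^6}\cdot\frac{\Lambda_k^2}{k^6\epsilon^2}.$$

Together with (13), this proves Theorem 1(ii). ∎
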